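\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lang}{\mathbb{L}}
\newcommand{\Pset}{\mathbb{P}}
\newcommand{\Mod}[1]{\lVert #1\rVert}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\vers}{\circledcirc}
\newcommand{\remd}{\mathbin{\bot_c}}
\newcommand{\opng}{\mathbin{\downarrow_p}}
\newcommand{\seeproof}[1]{\noindent\textit{See the Appendix, page~\pageref{#1}, for the proof.}\medskip}

\title{A Direct Proof of the Representation Theorem\\ for Elementary Versatile Operators}
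\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grimaldi, Martinez and Rodriguez unify classical and non-prioritized belief change through a representation theorem for elementary versatile operators.
We give a short, self-contained proof of both forms of that theorem, for arbitrary sets of worlds and for the belief sets of a topological Tarskian logic.
The proof reads the selection functions directly from the result of the change.
It needs neither prior representation theorems for contraction and revision nor a general translation of postulates.
The topological hypothesis enters in one implication, and we show that this implication requires it.
Separately, for T1 Tarskian logics, we give a short proof of their characterization of package revision and correct their characterization of choice contraction, where recovery has to be assumed.
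\end{abstract}

\section{Introduction}

In the AGM theory \citep{AGM}, a family of belief change operators is described by postulates and by a construction, and a representation theorem proves that the two descriptions agree.
\citet{Grove} showed how to read the constructions as choices of possible worlds.
\citet{GMR}, cited below as GMR, build their Abstract Worlds Semantics on this reading.
They place revision, contraction and several non-prioritized operators in a single family, the \emph{elementary versatile} operators.
Their article does not name a main theorem, and we take it to be the representation theorem for this family, on which the unification rests.
It has two forms: their Theorem~2.8, for an arbitrary set of worlds, and their Theorem~4.4, for topological Tarskian logics.
We prove both, with all their clauses and under the same hypotheses.

GMR reach the construction through auxiliary operators.
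They first prove representation theorems for contraction and revision (their Theorem~2.4).
They then show that the Harper and Levi constructions turn a versatile operator into two contractions and two revisions (Lemmas~2.6 and~2.7), extract selection functions from the revisions, and check that these functions also give the contractions.
For belief sets they appeal to a translation of first order statements along a lattice isomorphism (Remark~3.8), and omit the proof of Theorem~4.4 as analogous to that of Theorem~4.3.

Obtaining the construction first makes these steps unnecessary.
If changing $A$ by $B$ yields the set of worlds $X$, the two selected sets can only be $X\setminus A$ and $X\setminus B$.
A table with five rows then gives the four auxiliary operators, their duality and both decomposition identities at once.
The belief set form follows by a cycle of four short implications, using only elementary rules for passing between theories and models, which we prove.

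The ingredients are known.
The columns of our table are the four regions cut out by $A$ and $B$, which GMR use in their Section~2.3 to interpret the theorem after proving it.
Behind the table lies the classical fact that, in a distributive lattice, the interval $[a\wedge b,a\vee b]$ is the product of $[a\wedge b,a]$ and $[a\wedge b,b]$ \citep[see][]{Birkhoff}.
The rules on theories and models are the standard Galois connection, for which GMR follow \citet{Lindstrom}.
Joining two revisions with exchanged arguments goes back at least to \citet{LS}, and the immediate predecessors of versatile operators are promotion \citep{SKM} and moderated revision \citep{GMRmod}.
Our contribution to the theorem is the shorter route.
The only earlier proof we know is that of GMR, who trace their ideas to the thesis of \citet{Thesis}, which we have not consulted.

Section~\ref{sec:worlds} treats sets of worlds, and Section~\ref{sec:logics} fixes the logical setting.
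Section~\ref{sec:beliefsets} states the belief set form and adds two results that its proof does not use: one on the necessity of the hypothesis, and one on remainder constructions in T1 logics.
Section~\ref{sec:conclusions} concludes.
All proofs are collected in the Appendix, whose first part is the complete proof of the main theorem.

\section{Versatile Operators on Sets of Worlds}\label{sec:worlds}

Let $\I$ be any set, whose elements are called worlds, and write $A^c=\I\setminus A$.
A \emph{world operator} is a binary operation on the power set $\Pset(\I)$.
Its first argument stands for the current beliefs and its second for the input.
The definitions in this section are those of GMR.

\subsection{Constructions and Postulates}

\begin{defn}\label{def:selection}
A \emph{world-selection function} is a map $\sigma:\Pset(\I)^2\to\Pset(\I)$ with $\sigma(A,B)\subseteq(A\cup B)^c$ for all $A,B$; equivalently, $\sigma(A,B^c)\subseteq B\setminus A$ for all $A,B$.
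It constructs an \emph{elementary world contraction} and an \emph{elementary world revision}, said to be \emph{dual} to each other:
\[
A-_w^\sigma B=A\cup\sigma(A,B),
\qquad
A*_w^\sigma B=(A\cap B)\cup\sigma(A,B^c).
\]
\end{defn}

\begin{defn}
A world operator $\vers_w$ is \emph{elementary versatile} if it satisfies the postulates of inclusion and shared success:
\[
A\cap B\subseteq A\vers_w B\subseteq A\cup B
\qquad\text{for all }A,B\subseteq\I.
\]
\end{defn}

The Levi and Harper constructions can be applied on either side of a world operator, which gives four further operators.

\begin{defn}
The operators \emph{associated} with a world operator $\vers_w$ are given by\footnote{The statement of Lemma~2.7(3) in GMR prints $A*'_wB=(B\vers_wA)\cap A$. The last $A$ is a misprint for $B$, and we use the formula found in their proof of that lemma.}
\begin{align*}
A*_wB&=(A\vers_wB)\cap B, & A-_wB^c&=(A\vers_wB)\cup A,\\
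B*'_wA&=(A\vers_wB)\cap A, & B-'_wA^c&=(A\vers_wB)\cup B.
\end{align*}
\end{defn}

\subsection{The Representation Theorem}

The two postulates decide the fate of every world on which $A$ and $B$ agree, and say nothing about the others.
What remains is a free choice inside $B\setminus A$ and a free choice inside $A\setminus B$.
Each of these choices is a world-selection function.
This gives Theorem~2.8 of GMR, together with uniqueness.

\begin{thm}\label{thm:worlds}
For every world operator $\vers_w$, these conditions are equivalent.
\begin{enumerate}
\item $\vers_w$ is elementary versatile.
\item The associated operators $-_w,-'_w$ are elementary world contractions, the associated operators $*_w,*'_w$ are their respective dual revisions, and for all $A,B\subseteq\I$,
\[
A\vers_wB=(A-_wB^c)\cap(B-'_wA^c)=(A*_wB)\cup(B*'_wA).
\]
\item For some world-selection functions $\sigma,\rho$ and all $A,B\subseteq\I$,
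\[
A\vers_wB=(A\cap B)\cup\sigma(A,B^c)\cup\rho(B,A^c).
\]
\end{enumerate}
When they hold, the pair $(\sigma,\rho)$ is unique, $\sigma$ constructs $-_w$ and $*_w$, and $\rho$ constructs $-'_w$ and $*'_w$.
\end{thm}

\seeproof{pf:worlds}

\section{Worlds in Tarskian Logics}\label{sec:logics}

A \emph{Tarskian logic} consists of a set $\Lang$ of sentences and an inclusive, monotone and idempotent operator $\Cn$ on $\Pset(\Lang)$.
Its \emph{belief sets} are the sets $K=\Cn(K)$.
They form a lattice $\K$ under intersection and the expansion $K+M=\Cn(K\cup M)$.
The role of worlds is played by valuations.

\begin{defn}
Let $\V$ be a set of maps $v:\Lang\to\{0,1\}$, none of them constantly $1$, and put $T_v=v^{-1}(1)$.
For $N\subseteq\Lang$ and $A\subseteq\V$, let
\[
\Mod{N}=\{v\in\V\mid N\subseteq T_v\},
\qquad
\T(A)=\bigcap_{v\in A}T_v,
\qquad
\Cl(A)=\Mod{\T(A)},
\]
where $\T(\emptyset)=\Lang$.
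The set $\V$ is a \emph{representation} of the logic if $\Cn(N)=\T(\Mod{N})$ for all $N$.
It is \emph{topological} if also $\Cl(A\cup B)=\Cl(A)\cup\Cl(B)$ for all $A,B\subseteq\V$, and \emph{T1} if in addition $\Cl(\{v\})=\{v\}$ for all $v\in\V$.
\end{defn}

A logic is called topological, or T1, when it has a representation of that kind, and such a representation is then understood to be fixed.
For instance, classical propositional logic is T1 with its usual valuations.
We take $\I=\V$, call the members of $\Mod{N}$ the \emph{models} of $N$, and call the sets $\Mod{K}$ with $K\in\K$ \emph{closed}.
The main theorem needs only the following standard rules.

\begin{lem}\label{lem:rules}
In any representation, $\Mod{\cdot}$ and $\T$ reverse inclusions and turn unions into intersections.
For $A\subseteq\V$ and $K,M\in\K$:
\begin{enumerate}
\item $\T(A)\in\K$ and $\T(\Mod{K})=K$;
\item $\Mod{K+M}=\Mod{K}\cap\Mod{M}$;
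\item if the representation is topological, $\Mod{K\cap M}=\Mod{K}\cup\Mod{M}$.
\end{enumerate}
\end{lem}

\seeproof{pf:rules}

\section{Versatile Operators on Belief Sets}\label{sec:beliefsets}

\begin{defn}
A \emph{belief set operator} is a binary operation $\bullet$ on $\K$.
It is \emph{based on} the world operator $\bullet_w$ if $\Mod{K\bullet M}=\Mod{K}\bullet_w\Mod{M}$ for all $K,M\in\K$.
An \emph{elementary revision} is a belief set operator $*$ with $M\subseteq K*M\subseteq K+M$ for all $K,M\in\K$.
\end{defn}

We can now state Theorem~4.4 of GMR.
Throughout, $K$ and $M$ range over all of $\K$.

\begin{thm}\label{thm:beliefsets}
For every belief set operator $\vers$ of a topological Tarskian logic, these conditions are equivalent.
\begin{enumerate}
\item $K\cap M\subseteq K\vers M\subseteq K+M$.
\item $\vers$ is based on an elementary versatile world operator $\vers_w$.
\item $K\vers M=(K*M)\cap(M*'K)$ for some elementary revisions $*$ and $*'$.
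\item For some world-selection functions $\sigma$ and $\rho$,
\[
K\vers M=(K+M)\cap\T\bigl(\sigma(\Mod{K},\Mod{M}^c)\bigr)\cap\T\bigl(\rho(\Mod{M},\Mod{K}^c)\bigr).
\]
\end{enumerate}
If $(\sigma,\rho)$ is the pair that constructs the operator $\vers_w$ of (2), then (4) holds with this pair, and (3) holds with revisions based on $*_w^\sigma$ and $*_w^\rho$.
These are $K*M=(K\vers M)+M$ and $M*'K=(K\vers M)+K$.
\end{thm}

\seeproof{pf:beliefsets}

GMR write the revisions in (3) as $*^\sigma$ and $*^\rho$, to indicate that world-selection functions construct them.
The last clause of the theorem supplies this.

\subsection{The Role of the Topological Hypothesis}

The proof follows the cycle $(1)\Rightarrow(2)\Rightarrow(4)\Rightarrow(3)\Rightarrow(1)$, and only the first step uses the hypothesis on the logic.
It cannot be weakened there.

\begin{propo}\label{prop:sharp}
Fix any representation of a Tarskian logic, and consider the conditions of Theorem~\ref{thm:beliefsets}.
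\begin{enumerate}
\item[(a)] Condition (1) implies (2) for all belief set operators iff the representation is topological.
\item[(b)] Condition (1) implies (3) for all belief set operators iff the lattice $\K$ is distributive.
\end{enumerate}
\end{propo}

\seeproof{pf:sharp}

GMR already remark that distributivity suffices in (b).
As a statement about lattices, (b) belongs to the classical study of betweenness \citep[cf.][]{PS}.

\subsection{Remainder Constructions in T1 Logics}

GMR also compare their operators with the constructions of multiple change \citep{Hansson,FH,Fuhrmann}.
This comparison, too, can be made directly on the models of the result.

\begin{defn}
For $K,M\in\K$, let $K\remd M$ be the family of maximal sets $N\subseteq K$ with $M\not\subseteq\Cn(N)$, and let $K\opng M$ be the family of maximal sets $N\subseteq K$ with $\Cn(N\cup M)\neq\Lang$.
A \emph{selection function} $\gamma$ picks a nonempty subfamily $\gamma(K,F)$ of each nonempty family $F$, and has $\gamma(K,\emptyset)=\{K\}$.
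It defines a \emph{choice contraction} and a \emph{package revision}:
\[
K-_cM=\bigcap\gamma(K,K\remd M),
\qquad
K*_pM=\Bigl(\bigcap\gamma(K,K\opng M)\Bigr)+M.
\]
\end{defn}

\begin{defn}
A belief set operator $*$ is a \emph{basic revision} if it is an elementary revision, $K*M\neq\Lang$ whenever $M\neq\Lang$, and $K*M=K+M$ whenever $K+M\neq\Lang$.

A belief set operator $-$ is a \emph{basic contraction} if $K-M\subseteq K$, $K\subseteq(K-M)+M$ (\emph{recovery}), $M\not\subseteq K-M$ whenever $M\neq\Cn(\emptyset)$, and $K-M=K$ whenever $M\not\subseteq K$.

An elementary world revision is \emph{basic} if $A*_wB\neq\emptyset$ whenever $B\neq\emptyset$, and $A*_wB=A\cap B$ whenever $A\cap B\neq\emptyset$.
An elementary world contraction is \emph{basic} if $A-_wB\not\subseteq B$ whenever $B\neq\I$, and $A-_wB=A$ whenever $A\not\subseteq B$.
\end{defn}

\begin{thm}\label{thm:classical}
In a T1 Tarskian logic, a belief set operator is
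\begin{enumerate}
\item a package revision iff it is a basic revision, iff it is based on a basic world revision;
\item a choice contraction satisfying recovery iff it is a basic contraction, iff it is based on a basic world contraction.
\end{enumerate}
Every choice contraction satisfies recovery at the pairs $(K,M)$ for which $\Mod{M}^c$ is closed.
\end{thm}

\seeproof{pf:classical}

As in GMR, the proof rests on Grove's correspondence between remainders and worlds.
Their Corollary~4.18 states item~2 without the words ``satisfying recovery''.
In that form it is false, as the next example shows.
That recovery is problematic for multiple contraction has long been known \citep{Niederee}.

\begin{example}
In classical propositional logic over the variables $q,p_1,p_2,\dots$, let
\[
M=\Cn(\{p_1,p_2,\dots\}),\qquad K=\Cn(M\cup\{q\}),
\]
and let $\gamma$ select all remainders.
By the proof of Theorem~\ref{thm:classical}, these are the sets $K\cap T_v$ with $v\notin\Mod{M}$.
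Any formula that is not a tautology is falsified by some such $v$: take a valuation that falsifies it, and set to false a variable $p_i$ that does not occur in it.
Hence $K-_cM=\Cn(\emptyset)$, and $(K-_cM)+M=M$ does not contain $q$.
\end{example}

Contraction by a single classical formula $\mu$ is unaffected, because $\Mod{\{\mu\}}^c=\Mod{\{\neg\mu\}}$ is closed.

\section{Conclusions and Future Work}\label{sec:conclusions}

An elementary versatile operator amounts to two independent choices, one in each region where the beliefs and the input disagree.
Taking this as the starting point proves the representation theorem with no preliminary theory of contraction and revision.
Passing to belief sets requires one property of the logic's representation, that $K\cap M$ has no models beyond those of $K$ and those of $M$.

We have not revisited the finer classification of non-prioritized operators in GMR, nor considered supplementary postulates.
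The latter tie together the choices made for different inputs, whereas our argument treats each pair separately, so they are a natural next case to examine.

\begin{thebibliography}{99}

\bibitem[Alchourr\'on et al.(1985)]{AGM}
C.~E. Alchourr\'on, P.~G\"ardenfors, and D.~Makinson. 1985.
On the logic of theory change: Partial meet contraction and revision functions.
\emph{Journal of Symbolic Logic} 50, 510--530.

\bibitem[Birkhoff(1967)]{Birkhoff}
G.~Birkhoff. 1967.
\emph{Lattice Theory}, 3rd ed. American Mathematical Society.

\bibitem[Fuhrmann(1997)]{Fuhrmann}
A.~Fuhrmann. 1997.
\emph{An Essay on Contraction}. CSLI Publications.

\bibitem[Fuhrmann and Hansson(1994)]{FH}
A.~Fuhrmann and S.~O. Hansson. 1994.
A survey of multiple contractions.
\emph{Journal of Logic, Language and Information} 3, 39--76.

\bibitem[Grimaldi(2025)]{Thesis}
D.~Grimaldi. 2025. Doctoral thesis, as cited in Grimaldi et al.\ (2026).

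\bibitem[Grimaldi et al.(2024)]{GMRmod}
D.~Grimaldi, M.~V. Martinez, and R.~O. Rodriguez. 2024.
Moderated revision.
\emph{International Journal of Approximate Reasoning} 166, 109126.

\bibitem[Grimaldi et al.(2026)]{GMR}
D.~Grimaldi, M.~V. Martinez, and R.~O. Rodriguez. 2026.
An abstract worlds semantic framework for belief change operators.
arXiv:2606.02163.

\bibitem[Grove(1988)]{Grove}
A.~Grove. 1988.
Two modellings for theory change.
\emph{Journal of Philosophical Logic} 17, 157--170.

\bibitem[Hansson(1993)]{Hansson}
S.~O. Hansson. 1993.
Reversing the Levi identity.
\emph{Journal of Philosophical Logic} 22, 637--669.

\bibitem[Liberatore and Schaerf(1998)]{LS}
P.~Liberatore and M.~Schaerf. 1998.
Arbitration (or how to merge knowledge bases).
\emph{IEEE Transactions on Knowledge and Data Engineering} 10, 76--90.

\bibitem[Lindstr\"om(2022)]{Lindstrom}
S.~Lindstr\"om. 2022.
A semantic approach to nonmonotonic reasoning: Inference operations and choice.
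\emph{Theoria} 88.

\bibitem[Nieder\'ee(1991)]{Niederee}
R.~Nieder\'ee. 1991.
Multiple contraction: A further case against G\"ardenfors' principle of recovery.
In \emph{The Logic of Theory Change}, LNCS 465. Springer.

\bibitem[Pitcher and Smiley(1942)]{PS}
E.~Pitcher and M.~F. Smiley. 1942.
Transitivities of betweenness.
\emph{Transactions of the American Mathematical Society} 52, 95--114.

\bibitem[Schwind et al.(2018)]{SKM}
N.~Schwind, S.~Konieczny, and P.~Marquis. 2018.
On belief promotion.
In \emph{Proceedings of KR 2018}.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{The Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:worlds}]\phantomsection\label{pf:worlds}
$(1)\Leftrightarrow(3)$.
A pair $(A,B)$ divides $\I$ into the regions $A\cap B$, $B\setminus A$, $A\setminus B$ and $(A\cup B)^c$.
The postulates say that $X=A\vers_wB$ contains the first region and misses the last, that is,
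\[
X=(A\cap B)\cup S\cup R
\qquad\text{for some }S\subseteq B\setminus A\text{ and }R\subseteq A\setminus B.
\]
Necessarily $S=X\setminus A$ and $R=X\setminus B$.
The maps $(A,B)\mapsto(A,B^c)$ and $(A,B)\mapsto(B,A^c)$ are bijections, so the equations $\sigma(A,B^c)=S$ and $\rho(B,A^c)=R$ determine $\sigma$ and $\rho$ everywhere.
The bounds on $S$ and $R$ say exactly that these are world-selection functions.
This proves the equivalence and the uniqueness.

$(3)\Rightarrow(2)$.
The table shows which part of each region belongs to each of five sets.
A row is computed from the construction on its left, and comparison with the first row identifies it with the set on its right.
\[
\begin{array}{l@{\qquad}cccc@{\qquad}l}
\toprule
 & A\cap B & B\setminus A & A\setminus B & (A\cup B)^c & \\
\midrule
A\vers_wB        & \text{all} & S          & R          & \emptyset & X\\
A*_w^\sigma B    & \text{all} & S          & \emptyset  & \emptyset & X\cap B\\
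B*_w^\rho A      & \text{all} & \emptyset  & R          & \emptyset & X\cap A\\
A-_w^\sigma B^c  & \text{all} & S          & \text{all} & \emptyset & X\cup A\\
B-_w^\rho A^c    & \text{all} & \text{all} & R          & \emptyset & X\cup B\\
\bottomrule
\end{array}
\]
So the associated operators $*_w,*'_w,-_w,-'_w$ are $*_w^\sigma,*_w^\rho,-_w^\sigma,-_w^\rho$.
Column by column, the first row is the union of the second and third, and the intersection of the fourth and fifth.

$(2)\Rightarrow(1)$.
We have $A\cap B\subseteq A*_wB\subseteq A\vers_wB\subseteq A-_wB^c\subseteq A\cup B$.
The inner inclusions come from the identities in (2), and the outer ones from Definition~\ref{def:selection}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]\phantomsection\label{pf:rules}
The first sentence is immediate from the definitions, as are $N\subseteq\T(\Mod{N})$ and $A\subseteq\Mod{\T(A)}$.
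Since both maps reverse inclusions, these give $\T(\Mod{\T(A)})=\T(A)$ and $\Mod{\Cn(N)}=\Mod{N}$.
The former says that $\T(A)\in\K$, while $\T(\Mod{K})=\Cn(K)=K$.
The latter, for $N=K\cup M$, is item~2.
Finally $K\cap M=\T(\Mod{K}\cup\Mod{M})$, so in the topological case
\[
\Mod{K\cap M}=\Cl(\Mod{K}\cup\Mod{M})=\Cl(\Mod{K})\cup\Cl(\Mod{M})=\Mod{K}\cup\Mod{M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beliefsets}]\phantomsection\label{pf:beliefsets}
Write $A=\Mod{K}$ and $B=\Mod{M}$.
By Lemma~\ref{lem:rules}, $\T(A)=K$, $\T(B)=M$ and $\T(A\cap B)=K+M$.

$(1)\Rightarrow(2)$.
As $(A,B)$ determines $(K,M)$, we may put $A\vers_wB=\Mod{K\vers M}$ on pairs of closed sets.
On all other pairs let $\vers_w$ be intersection.
Taking models in (1) gives $A\cap B\subseteq A\vers_wB\subseteq A\cup B$, by items~2 and~3 of the lemma.

$(2)\Rightarrow(4)$.
Apply $\T$ to the equation in Theorem~\ref{thm:worlds}(3).

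$(4)\Rightarrow(3)$.
Put $K*M=\T(A*_w^\sigma B)$ and $M*'K=\T(B*_w^\rho A)$.
Applying $\T$ to $A\cap B\subseteq A*_w^\sigma B\subseteq B$ shows that $*$ is an elementary revision, and likewise for $*'$.
Since $\T$ turns unions into intersections, $(K*M)\cap(M*'K)$ is the right-hand side of (4).

$(3)\Rightarrow(1)$.
Intersect the chains $M\subseteq K*M\subseteq K+M$ and $K\subseteq M*'K\subseteq K+M$ term by term.

For the last clause, let $(\sigma,\rho)$ come from (2), and take the revisions just defined.
The second row of the table gives $A*_w^\sigma B=\Mod{K\vers M}\cap B=\Mod{(K\vers M)+M}$.
Hence $K*M=(K\vers M)+M$ and $\Mod{K*M}=A*_w^\sigma B$.
The third row does the same for $*'$.
\end{proof}

\subsection{The Additional Results}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]\phantomsection\label{pf:sharp}
(a) Sufficiency is part of Theorem~\ref{thm:beliefsets}.
For necessity, the operator $K\vers M=K\cap M$ satisfies (1).
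If it satisfies (2), then $\Mod{K\cap M}\subseteq\Mod{K}\cup\Mod{M}$ for all $K,M\in\K$.
For arbitrary $A,B\subseteq\V$, the choice $K=\T(A)$, $M=\T(B)$ yields $\Cl(A\cup B)\subseteq\Cl(A)\cup\Cl(B)$.
The reverse inclusion holds because $\Cl$ is monotone.

(b) Suppose that $\K$ is distributive and $\vers$ satisfies (1), and write $N=K\vers M$.
Then $K*M=N+M$ and $M*'K=N+K$ define elementary revisions, and $(N+M)\cap(N+K)=N+(K\cap M)=N$.

For the converse we use the cancellation criterion \citep[Chapter~II]{Birkhoff}: a lattice is distributive iff $x\wedge z=y\wedge z$ and $x\vee z=y\vee z$ together imply $x=y$.
Let $N,K,M\in\K$ satisfy $N\cap M=K\cap M$ and $N+M=K+M$.
The operator that takes the value $N$ at $(K,M)$, and is expansion elsewhere, satisfies (1).
By (3), $N=P\cap Q$ for belief sets $P\supseteq M$ and $Q\supseteq K$.
Now $P\supseteq N+M\supseteq K$, so $N\supseteq K$.
Exchanging $N$ and $K$ gives $N=K$.
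\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]\phantomsection\label{pf:classical}
Let $A=\Mod{K}$ and $B=\Mod{M}$, and let $X$ be the set of models of the result.
Put $D=B$ for revision and $D=B^c$ for contraction, and call the pair a \emph{conflict} if $A\cap D=\emptyset\neq D$.

\emph{The postulates.}
By Lemma~\ref{lem:rules}, and since $\Mod{\Lang}=\emptyset$ and $\Mod{\Cn(\emptyset)}=\V$, being basic amounts to the following requirements.
\[
\begin{array}{l@{\qquad}c@{\qquad}c}
\toprule
 & \text{no conflict} & \text{conflict}\\
\midrule
\text{revision}    & X=A\cap B & \emptyset\neq X\subseteq D\\
\text{contraction} & X=A       & A\subsetneq X\subseteq A\cup D\\
\bottomrule
\end{array}
\]
Here $X\subseteq A\cup D$ expresses recovery.
The same requirements, imposed on all pairs of subsets of $\V$, describe the basic world operators.
An operator that meets them on pairs of closed sets extends to the other pairs by taking the largest permitted $X$.
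This proves the second equivalence in each item.

\emph{The constructions.}
Each of $K\opng M$ and $K\remd M$ is the family $F$ of maximal subsets of $K$ that have a model in the corresponding set $D$.
Without a conflict, $F$ is $\{K\}$ or empty, so $\bigcap\gamma(K,F)=K$ and $X$ is as required.

Consider a conflict.
A subset of $K$ has the model $v$ iff it is contained in $K\cap T_v$.
Since $T_v=\T(\{v\})$ is a belief set, Lemma~\ref{lem:rules} gives $\Mod{K\cap T_v}=A\cup\Cl(\{v\})=A\cup\{v\}$.
So the belief sets $K\cap T_v$ with $v\notin A$ are pairwise incomparable and differ from $K$.
Hence $F=\{K\cap T_v\mid v\in D\}$.
This family is neither $\{K\}$ nor empty, and together with $K$ it determines $D$, and therefore $M$.
A selection function thus picks an arbitrary nonempty $S\subseteq D$, independently for each conflict, and $\bigcap\gamma(K,F)=\T(A\cup S)$ has the set of models $A\cup\Cl(S)$.

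For revision, $\Cl(S)\subseteq B$ because $B$ is closed, so $X=(A\cup\Cl(S))\cap B=\Cl(S)$ is a nonempty subset of $D$.
Conversely, each closed $X$ with $\emptyset\neq X\subseteq D$ is obtained from $S=X$.

For contraction, $X=A\cup\Cl(S)\supsetneq A$.
The only remaining requirement is recovery, and it holds whenever $D$ is closed, since then $\Cl(S)\subseteq D$.
Conversely, each closed $X$ with $A\subsetneq X\subseteq A\cup D$ is obtained from $S=X\setminus A$.
\end{proof}

\end{document}
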